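# The Price of a Uniformly Random Iterate in Stochastic Nonconvex-Strongly-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic problems $\min_x\max_{y\in\mathcal Y}f(x,y)$ that are strongly concave in $y$ and smooth on average, with condition number $\kappa$. The SREDA method of Luo, Ye, Huang and Zhang makes a *uniformly random iterate* $\varepsilon$-stationary for $\Phi=\max_y f(\cdot,y)$ using $\mathcal O(\kappa^3\varepsilon^{-3})$ stochastic gradients. Recent work identifies $\kappa^{3/2}\varepsilon^{-3}$ as the cost of finding a single stationary point. We show that the guarantee of SREDA cannot be improved to that rate. Its optimal complexity for small $\varepsilon$ is $\Theta(\kappa^{7/4}\varepsilon^{-3})$. More generally, controlling the $p$-th moment of the gradient norm costs $\Theta(\kappa^{(6+p)/4}\varepsilon^{-3})$ for $0<p<2$, and $\kappa^2\varepsilon^{-3}$ up to powers of $\log\kappa$ for $p=2$. The lower bound holds under all the assumptions of SREDA, for arbitrary randomized algorithms that may reuse samples. A new method with a hierarchy of nearly stationary anchors attains it.

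## 1 Introduction

We are concerned with the problem
$$\min_{x}\Big\{\Phi(x)\triangleq\max_{y\in\mathcal Y}f(x,y)\Big\},\qquad f(x,y)=\mathbb E[F(x,y;\xi)],\tag{1}$$
where $F$ is $\ell$-smooth on average, $f$ is $\mu$-strongly concave in $y$, and $\kappa=\ell/\mu$.

Luo et al. [1] introduced SREDA, which achieves $\mathbb E\|\nabla\Phi(\hat x)\|\le\varepsilon$ with $\mathcal O(\kappa^3\varepsilon^{-3})$ gradient evaluations. They noted that the power of $\varepsilon$ is optimal and asked about the power of $\kappa$. Since then, VR-SPDE [2] has reached $\mathcal O(\kappa^{3/2}\varepsilon^{-3})$ for the gradient of the Moreau envelope of $\Phi$. Matching lower bounds are known for zero-respecting algorithms [3, 4].

These results do not determine how far the theorem of [1] can be improved. Its output $\hat x$ is drawn uniformly from the run, so it bounds the average of $\|\nabla\Phi\|$ along the whole trajectory. This is the usual form of guarantee for descent ascent methods, and it is the relevant one when the model is in use during training. A small Moreau gradient only places an iterate near a nearly stationary point, and a further computation is needed to find that point.

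In this paper, we prove that the trajectory guarantee has its own complexity, $\Theta(\kappa^{7/4}\varepsilon^{-3})$. It is therefore polynomially more expensive than finding one stationary point. This remains true although an algorithm may find such a point first and spend the rest of its run there. Table 1 gives the comparison.

**Table 1.** Complexities under average smoothness for small $\varepsilon$. The notation $\tilde\Theta$ hides powers of $\log\kappa$.

| Result | Output and criterion | Evaluations | Reference |
|---|---|---|---|
| SREDA | uniform, mean gradient norm | $\mathcal O(\kappa^3\varepsilon^{-3})$ | [1] |
| VR-SPDE | Moreau envelope | $\mathcal O(\kappa^{3/2}\varepsilon^{-3})$ | [2] |
| Zero-respecting lower bound | free output | $\Omega(\kappa^{3/2}\varepsilon^{-3})$ | [3, 4] |
| Upper and lower bound | uniform, mean gradient norm | $\Theta(\kappa^{7/4}\varepsilon^{-3})$ | this paper |
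| Upper and lower bound | uniform, mean squared norm | $\tilde\Theta(\kappa^{2}\varepsilon^{-3})$ | this paper |

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 presents the hard instance, the algorithm and the theorems. Section 5 outlines the analysis and Section 6 concludes. Complete proofs are in the supplementary materials.

## 2 Notation and Preliminaries

We write $z=(x,y)$, use $\|\cdot\|$ for the Euclidean norm, and set $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive numerical constants, and $c_p,C_p$ depend only on $p$. "Small $\varepsilon$" means below a threshold depending on $p$ and the parameters $\ell,\mu,\sigma,\Delta,D_{\mathcal Y}>0$.

Stochastic gradients are unbiased. We impose the assumptions of [1] for all $x$ and all $y\in\mathcal Y$.

**Assumption 1.** We have $\Phi(0)-\Phi^*\le\Delta$, where $\Phi^*=\inf\Phi$. The set $\mathcal Y$ is convex and compact, with diameter at most $D_{\mathcal Y}$.

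**Assumption 2.** $\mathbb E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le\ell^2\|z-z'\|^2$.

**Assumption 3.** Every $F(x,\cdot\,;\xi)$ is concave.

**Assumption 4.** Every $f(x,\cdot)$ is $\mu$-strongly concave.

**Assumption 5.** $\mathbb E\|\nabla F(z;\xi)-\nabla f(z)\|^2\le\sigma^2$.

**Lemma 1** ([5, Lemma 4.3]). *The maximizer $y^*(x)$ in (1) is unique, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa\ell$-Lipschitz.*

**Definition 1.** Let $\xi_1,\xi_2,\dots$ be independent samples. An *algorithm* knows the parameters and the domain, and makes $N$ evaluations. At evaluation $t$ it selects a feasible point $(x^{(t)},y^{(t)})$ and a sample index, new or old. It receives $F$ and $\nabla F$ for that point and sample. Its choices are arbitrary measurable functions of earlier answers and a random seed.

**Definition 2.** An algorithm has *uniform output* if it assigns to each evaluation an iterate $\hat x^{(t)}$ with $\|\hat x^{(t)}-x^{(t)}\|\le\sigma/\ell$, and returns one of these $N$ iterates uniformly at random. Thus
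$$\mathbb E\|\nabla\Phi(\hat x)\|^p=\frac1N\sum_{t=1}^N\mathbb E\|\nabla\Phi(\hat x^{(t)})\|^p.$$
The assignment may be made after the run has ended.

Our upper bound uses $\hat x^{(t)}=x^{(t)}$. The extra freedom strengthens the lower bound and accommodates periodic large batches. For example, one period of SREDA moves $x$ by $\mathcal O(1/(\kappa\ell))$. For fixed $\sigma$ and large $\kappa$, its large batch can therefore be assigned evenly to the iterates of that period. Its initialization is a vanishing fraction of the run and does not affect our lower bound, since the hard instances have $\|\nabla\Phi(0)\|=\mathcal O(\varepsilon)$.

## 3 Related Work

### 3.1 Nonconvex-Strongly-Concave Minimax

SGDA [5] and SREDA [1] bound the average primal gradient. Proximal methods [6, 7] control a Moreau envelope, and SAPD+ [7] adds a separate procedure to obtain a small primal gradient. With bounded variance and free output, Wu et al. [8] show that resolving the primal gradient is a cost paid only once. Our instance imposes such a cost repeatedly along the trajectory.

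The closest lower bounds are those of Zhang, Wu and Yang [3] and Song and Xu [4]. We borrow from [3] the quadratic coupling that makes $y$ move $\sqrt\kappa$ times as fast as $x$. Hidden directions, soft projections and Bernoulli revelation come from [9, 10]. A blockwise soft projection with quadratic confinement appears in [11]. We add a clock coordinate and an unknown offset that changes with the clock.

The sum of gradient norms is a version of local regret [12]. The distinction between cumulative and final performance is familiar from bandit problems [13].

### 3.2 Variance Reduction Techniques

SARAH [14] and SPIDER [15] estimate gradients by summing differences. SNVRG [16] uses nested reference points, which are past iterates. We use a nested estimator inside a proximal point method. Our reference points differ in two ways: their primal parts are refreshed less often than their dual parts, and they are moved closer to stationarity before use.

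## 4 Algorithms and Main Results

### 4.1 The Hard Instance

Fix a nondecreasing $C^\infty$ function $\Gamma$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\phi(t)=\Gamma(t+1)-\Gamma(t),\qquad S(t)=\int_{-\infty}^t\phi,\qquad \beta(t)=\Gamma(2-|t|),$$
$$\psi(t)=\Gamma(8t-3),\qquad \zeta(t)=25\int_{-\infty}^t\Gamma(8t'-1)\,dt',\qquad \rho(w)=\frac{w}{\sqrt{1+\|w\|^2}}.$$
The function $\phi$ is nonnegative and vanishes outside $(-1,1)$. Its integer translates sum to one, and $0\le S\le1$.

Let $T=mL$ for positive integers $m,L$, and let $v_1,\dots,v_T\in\mathbb R^d$ be unit vectors. The variables are a *clock* $s\in\mathbb R$ and blocks $w_j,u_j\in\mathbb R^d$ for $1\le j\le T$. With $a_j=\langle v_j,\rho(w_j)\rangle$, put
$$P(s,w)=\tfrac12\|w\|^2+A\Big[\int_0^s(2\Gamma-1)-2\sum_{j=1}^T\psi(a_j)S(s-j)\Big],$$
$$H_j(s,u)=\beta\Big(\frac{s-j}m\Big)\,\zeta\big(\langle v_{j-1},u_{j-1}\rangle+\langle v_j,u_j\rangle\big),\qquad \pi_j(s,w)=\beta(s-j)\rho(w_j).$$
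Here $\langle v_0,u_0\rangle$ stands for $1$, and $\pi=(\pi_1,\dots,\pi_T)$.

We choose the scales
$$\eta=40\cdot4^{1/p}\varepsilon,\quad R=\frac\sigma\ell,\quad m=\lfloor c_1\sqrt\kappa\rfloor,\quad r=\frac Rm,\quad \sigma_0=c_2\sigma,\quad L=\Big\lfloor\frac{c_3\Delta}{\eta R}\Big\rfloor,\quad \delta=\frac{C_1\eta^2}{m^2\sigma^2}.$$
The numerical constants $A,C_1,c_1,c_2,c_3$ are fixed in Appendix B.

The primal variable is $x=(rs,rw,x')$ and the dual variable is $y=(Ru,y')$, where $x',y'$ are scalars. The set $\mathcal Y$ is given by $\|u\|\le3$ and $|y'|\le R$. A sample consists of independent variables $b_j\sim\mathrm{Bernoulli}(\delta)$ and $g_i\sim\mathcal N(0,1)$. For $\theta\in\mathbb R^L$, define
$$\begin{aligned}F(x,y;\xi)={}&\eta r\Big[P(s,w)-\sum_{j=1}^T\frac{b_j}\delta H_j(s,u)\Big]-\frac{\mu R^2}2\|u-\pi(s,w)\|^2\\&+y'\Big[\frac\ell4x'+\sum_{i=1}^L\phi\Big(\frac sm-i\Big)(\theta_i+\sigma_0g_i)\Big]-\frac\mu2y'^2.\end{aligned}\tag{2}$$

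### 4.2 Anchored Recursive Descent Ascent

We call our method AREDA. Let $\mathrm{Diff}(z,z';b)$ be the mean of $\nabla F(z;\xi)-\nabla F(z';\xi)$ over $\lceil b\rceil$ fresh samples. If $z'=\varnothing$, the second term is omitted. The first routine takes a proximal step with center $w$, given an estimate $g$ of $\nabla f(z)$.

**Algorithm 1:** $\mathrm{ProxSolver}(w,z,g)$

1. Set $\tilde z_0=z$, $\gamma=10^{-4}\kappa^{-3}\ell^{-1}$ and $n=\lceil10^4\kappa^4\log(2000\kappa^2)\rceil$.
2. For $t=0,\dots,n-1$, let $(g_x,g_y)=g+\mathrm{Diff}(\tilde z_t,z;1)$ and update
$$\tilde x_{t+1}=\tilde x_t-\gamma\big(g_x+2\ell(\tilde x_t-w)\big),\qquad \tilde y_{t+1}=\Pi_{\mathcal Y}(\tilde y_t+\gamma g_y),$$
where $\Pi_{\mathcal Y}$ is the projection onto $\mathcal Y$.
3. Return $\tilde z_n$.

The main routine has the following parameters, unrelated to those of Section 4.1. Let $m$ be the power of two in $[\sqrt\kappa,2\sqrt\kappa)$. Choose the integer $I$ so that $m2^I\in[\sigma/\varepsilon,2\sigma/\varepsilon)$. Set $q_i=2^{I-i}$ for $0\le i\le I$, set $q_{I+1}=1$, and let
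$$Q_i=mq_i,\qquad b_i=10^7\kappa(i+1)^4Q_i^2,\qquad \lambda_i=\min\{1,\kappa^{-1/4}2^{i/2}(i+1)\}.$$
Let $J$ be the first index with $\lambda_J=1$. Let $K$ be the least multiple of $Q_0$ that is at least $\ell\Delta/\varepsilon^2$.

**Algorithm 2:** $\mathrm{Stage}(\varepsilon,w_0,z_0)$

Set $(w_k,z_k)=(w_0,z_0)$ for $k<0$, and $\bar z^{-1}=z^{-1}=\varnothing$. For $k=0,\dots,K-1$, do the following.

1. *Renew the anchors.* For each $i\le I$ with $Q_i\mid k$, in increasing order:
   - Draw $\tau$ uniformly from $\{k-Q_i,\dots,k-1\}$ and set $(x,y)=z_\tau$.
   - For $j=J-1,\dots,i$ (no passes if $i\ge J$), put $z^h=(\bar x^h,y)$ for $0\le h<i$ and $z^i=(x,y)$. Then update
$$(x,y)\leftarrow\mathrm{ProxSolver}\Big(w_\tau,\ z^i,\ \sum_{h=0}^i\mathrm{Diff}(z^h,z^{h-1};b_h/\lambda_j^2)\Big).$$
   - Set $\bar x^i=x$.
2. *Renew the estimator.* Set $\bar x^{I+1}=x_k$. For each $i\le I+1$ with $q_i\mid k$, in increasing order, set $\bar z^i=(\bar x^i,y_k)$ and $g^i=\mathrm{Diff}(\bar z^i,\bar z^{i-1};b_i)$.
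3. *Move.* Set $w_{k+1}=x_k$ and $z_{k+1}=\mathrm{ProxSolver}(w_{k+1},z_k,\sum_{i=0}^{I+1}g^i)$.

Return $(w_k,z_k)$ for a uniformly random $k\in\{0,\dots,K-1\}$.

Finally, $\mathrm{Polish}(\delta,n)$ denotes $n$ repetitions of
$$z\leftarrow\mathrm{ProxSolver}\big(w,z,\mathrm{Diff}(z,\varnothing;\kappa\sigma^2/\delta^2)\big).$$

**Algorithm 3:** $\mathrm{AREDA}(\varepsilon,N)$

1. Set $w=0$ and $z=(0,y)$ for any $y\in\mathcal Y$. Run $\mathrm{Polish}\big(\sqrt{\ell\Delta},\lceil\log_{30}(2+D_{\mathcal Y}\sqrt{\ell/\Delta})\rceil\big)$.
2. For $\varepsilon'=\varepsilon^{2/5},\varepsilon^{4/5},\varepsilon$, set $(w,z)\leftarrow\mathrm{Stage}(\varepsilon',w,z)$.
3. Run $\mathrm{Polish}(\varepsilon/\sqrt\kappa,\lceil\log_{30}\kappa\rceil)$.
4. Make all remaining evaluations at $z$. Output $x^{(t)}$ for a uniformly random $t\in\{1,\dots,N\}$.

### 4.3 Complexity Analysis

Throughout, $\kappa$ exceeds a numerical constant, $D_{\mathcal Y}\ge7\sigma/\ell$, $p\in(0,2]$, and $\varepsilon$ is small. Write
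$$N_p=\kappa^{(6+p)/4}\,\ell\Delta\sigma\,\varepsilon^{-3}.$$

**Theorem 1.** *Suppose an algorithm with uniform output and $N$ evaluations satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^p\le\varepsilon^p$ on every instance of Assumptions 1–5, in every dimension. Then $N\ge c_pN_p$ if $p<2$, and $N\ge cN_2/\log\kappa$ if $p=2$.*

**Theorem 2.** *Under Assumptions 1–5, $\mathrm{AREDA}(c_p\varepsilon,N)$ satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^p\le\varepsilon^p$ whenever $N\ge C_pN_p$ if $p<2$, and whenever $N\ge CN_2\log^8\kappa$ if $p=2$.*

The case $p=1$ is the criterion of SREDA and gives $\Theta(\kappa^{7/4}\ell\Delta\sigma\varepsilon^{-3})$. The proofs also recover the exponent of [2–4] in our model. The separation is therefore caused by the output rule alone.

**Corollary 1.** *If the output may be any point, the optimal number of evaluations for $\mathbb E\|\nabla\Phi(\hat x)\|^p\le\varepsilon^p$ is $\Theta(\kappa^{3/2}\ell\Delta\sigma\varepsilon^{-3})$, with constants depending only on $p$.*

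## 5 Sketch of Proofs

The first line of (2) forces the clock through $L\asymp\ell\Delta/(\sigma\varepsilon)$ zones of width $\sigma/\ell$. Crossing a typical zone takes $M\asymp\kappa^{3/2}\sigma^2/\varepsilon^2$ evaluations made near that zone.

The second line places a new unknown offset in each zone. After $M$ observations, the offset is known to accuracy about $\sigma/\sqrt M$. Maximization over $y'$ multiplies this error by $\kappa$, which gives a primal gradient of order
$$\kappa\sigma/\sqrt M\asymp\kappa^{1/4}\varepsilon.$$
Bringing the average $p$-th power down to $\varepsilon^p$ then requires $N\gtrsim LM\kappa^{p/4}\asymp N_p$.

For the upper bound, gradient estimates of accuracy $\varepsilon/\sqrt\kappa$ suffice to drive the proximal iteration. The resulting iterates may have primal gradients of order $\sqrt\kappa\,\varepsilon$, so we evaluate mostly at anchors. Up to powers of $i+1$, level $i$ receives a fraction $2^{-i}$ of the evaluations, and its anchor has gradient at most of order $\kappa^{1/4}2^{i/2}\varepsilon$. The sum of the $p$-th powers converges for $p<2$, which matches the lower bound.

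## 6 Conclusion

Under the assumptions of SREDA, the optimal exponent of $\kappa$ for a uniformly random iterate is $7/4$. The exponent $3/2$ is available only when the output rule or the criterion is changed.

Our results concern high accuracy and unrestricted dimension, and we have not optimized the lower-order terms of AREDA. The logarithmic gap at $p=2$ and the finite-sum case are not settled here.

# Supplementary Materials

Appendix A contains two elementary lemmas. Appendices B and C prove the lower bound in the notation of Section 4.1. Appendices D and E prove the upper bound in the notation of Section 4.2.

## A Technical Tools

**Lemma 2.** *Let $\|v\|=1$ and $a(w)=\langle v,\rho(w)\rangle$. Suppose $\gamma\ge0$ and $\|w-\gamma\nabla a(w)\|\le1/10$. Then $a\ge-1/10$. If also $\gamma\ge25$, then $a\ge1/2$.*

*Proof.* Put $\omega=\sqrt{1+\|w\|^2}$ and $b=\gamma/\omega$. The vector in the hypothesis is $w-b(v-a\rho(w))$. Its inner product with $v$ is $\omega a-b(1-a^2)$, which gives the first claim.

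If $a<1/2$, the same identity gives $\frac34b\le\omega/2+1/10$, so $b\le0.8\omega$. Since $\|v-a\rho(w)\|\le1$, we obtain
$$\omega\le1+\|w\|\le1.1+0.8\omega.$$
Hence $\omega\le5.5$ and $\gamma\le0.8\omega^2<25$. ∎

**Lemma 3.** *Let $(n_i)_{i\in\mathbb Z}$ be nonnegative integers with sum $N\le\sqrt\kappa LM$, where $M\ge1$, $\kappa\ge120^2$ and $L\ge40(6\log_2N+12)$. Suppose $n_i\ge M$ for at least $L/8$ indices in $[-2,L+2]$. Put*
$$\bar n_i=\sum_{|j-i|\le3}n_j,\qquad \Sigma=\sum_{i=3}^{L-2}\frac{n_i}{(M+\bar n_i)^{p/2}}.$$
*Then $\Sigma\ge c_pLM^{1-p/2}$ for $0<p<2$, and $\Sigma\ge cL/\log\kappa$ for $p=2$.*

*Proof.* At least $L/10$ indices with $n_i\ge M$ lie in $[3+3\log_2N,\ L-2-3\log_2N]$. Start a walk at each of them. Whenever an index within distance three has more than twice the current count, move to it.

A walk ending at $i$ makes at most $\log_2\nu_i$ moves, where $\nu_i=n_i/M\ge1$. Hence $i\in[3,L-2]$, and at most $1+6\log_2\nu_i$ walks end at $i$. The stopping rule gives $M+\bar n_i\le14n_i$. The set $\mathcal I$ of endpoints therefore satisfies
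$$\sum_{i\in\mathcal I}(1+6\log_2\nu_i)\ge\frac L{10},\qquad \Sigma\ge\frac{M^{1-p/2}}{14}\sum_{i\in\mathcal I}\nu_i^{1-p/2}.$$

For $p<2$, use $1+6\log_2\nu\le C_p\nu^{1-p/2}$. For $p=2$, use $\log_2\nu\le\log_2\kappa+\nu/\kappa$ to get
$$L/10\le|\mathcal I|(1+6\log_2\kappa)+6L/\sqrt\kappa.$$
Thus $|\mathcal I|\ge cL/\log\kappa$. ∎

## B Some Results on the Hard Instance

We first record bounds that do not depend on $m$, $T$ or $d$. The function $\zeta$ is convex, vanishes below $1/8$, and has slope $25$ above $1/4$. When $\|u\|\le3$, at most $48^2$ blocks have norm above $1/16$. At each point, all but $C$ of the functions $H_j$ therefore vanish together with their derivatives.

Consequently, each $H_j$ and the sum $H=\sum_jH_j$ have value, gradient and Hessian bounded by $C$ as functions of $(s/m,u)$. At most four blocks of $\pi$ are nonzero, so $\|\pi\|\le2$. The first two derivatives of $\pi$ are also bounded by $C$.

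It follows that the total derivative of $H(s,\pi(s,w))$ in $s$ is bounded by a numerical constant $C_0$. Fix $A=C_0+1$.

The Hessian of $P$ is bounded by $C$ as well. Its $w$ part is block diagonal, and at most two blocks interact with $s$ at any point.

**Lemma 4.** *Let $\Psi(s,w)=P(s,w)-H(s,\pi(s,w))$. If $a_T\le3/8$, then $\|\nabla\Psi\|>1/10$.*

*Proof.* Suppose $\|\nabla\Psi\|\le1/10$. Since $\psi',\zeta',S,\beta\ge0$, we have $\nabla_{w_j}\Psi=w_j-\gamma_j\nabla a_j$, where $\gamma_j$ is a sum of nonnegative terms. Lemma 2 gives $a_j\ge-1/10$ for every $j$.

Write $\psi_j=\psi(a_j)$ for $1\le j\le T$. Extend this by $\psi_j=1$ for $j\le0$ and $\psi_j=0$ for $j>T$. Because $\sum_{j\le0}\phi(s-j)=1-\Gamma(s)$,
$$\partial_sP=A\Big[1-2\sum_{j\in\mathbb Z}\psi_j\phi(s-j)\Big].$$

We have $|\partial_sP|\le C_0+1/10<A$. So, for $j=\lfloor s\rfloor+1$, the numbers $\psi_{j-1},\psi_j$ are neither both zero nor both one. Since $\psi_T=0$, this forces $1\le j\le T$.

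All the $\beta$ factors in $H_j(s,\pi(s,w))$ equal one. With $a_0=1$, the argument of $\zeta$ is
$$a_{j-1}+a_j\ge3/8-1/10>1/4.$$
Hence $\gamma_j\ge25$, and also $\gamma_{j-1}\ge25$ when $j\ge2$. Lemma 2 now gives $\psi_{j-1}=\psi_j=1$, a contradiction. ∎

**Lemma 5.** *For small enough $c_1,c_2,c_3$ and large enough $C_1$, the function (2) satisfies Assumptions 1–5 whenever $\max_i|\theta_i|\le\sigma_0$.*

*Proof.* Each $H_j$ is convex in $u$, so every sample is $\mu$-strongly concave in $y$. The diameter of $\mathcal Y$ is $2\sqrt{10}R<7R$.

The noise $F-f$ is the sum of the independent centered terms
$$-\eta r(b_j/\delta-1)H_j\qquad\text{and}\qquad\sigma_0Rg_i\,(y'/R)\,\phi(s/m-i).$$
They depend only on $(s/m,u,y'/R)$, which are coordinates of $z$ divided by $R$. At any point, at most $C$ of them have nonzero gradient. The gradient variance is therefore at most
$$C\Big(\frac{\eta^2}{m^2\delta}+\sigma_0^2\Big)=C(C_1^{-1}+c_2^2)\sigma^2.$$
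For the same reason, the mean squared difference of the noise gradients at $z$ and $z'$ is at most $C(C_1^{-1}+c_2^2)\ell^2\|z-z'\|^2$. Choose the constants so that $C(C_1^{-1}+c_2^2)\le1/4$.

The Hessian of $f$ has norm at most
$$C\eta/r+C\mu m^2+\ell/4+C\sigma_0/R.$$
This is at most $3\ell/4$ for small $c_1$, $c_2$ and $\varepsilon$. Since $9/16+1/4<1$, Assumptions 2 and 5 hold.

Write $\Phi=\Phi_1+\Phi_2$ according to the two lines of (2). We have $\Phi_2\ge0=\Phi_2(0)$ and $\Phi_1(0)\le0$. Taking $u=\pi$ gives
$$\Phi_1\ge\eta r\Psi\ge-C\eta rT=-C\eta RL\ge-\Delta$$
for small $c_3$. ∎

**Lemma 6.** *Suppose $\max_i|\theta_i|\le\sigma_0$, and let $h(s)=\sum_i\theta_i\phi(s/m-i)$. Then $\|\nabla\Phi(0)\|\le C\eta$, and*
$$\|\nabla\Phi(x)\|\ge\tfrac14\min\{\kappa|\ell x'/4+h(s)|,\ \sigma\},\tag{3}$$
$$\|\nabla\Phi(x)\|\ge\eta/40\qquad\text{if }a_T\le3/8.\tag{4}$$

*Proof.* The optimal $y'$ is $(\ell x'/4+h(s))/\mu$ clipped to $[-R,R]$, and $\partial_{x'}\Phi=\ell y'/4$. This proves (3).

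Put $\Lambda=\mu R^2/(\eta r)$, which tends to infinity as $\varepsilon\to0$. The optimal $u^*$ minimizes $H(s,u)+\frac\Lambda2\|u-\pi\|^2$. Comparison with $u=\pi$ gives $\|u^*-\pi\|\le C/\Lambda$. Thus $u^*$ is interior, and $\Lambda(u^*-\pi)=-\nabla_uH(s,u^*)$.

Let $e_s$ be the clock direction. By Lemma 1,
$$\eta^{-1}\nabla\Phi_1=\nabla P-\partial_sH(s,u^*)e_s-(\nabla\pi)^\top\nabla_uH(s,u^*).$$
Replacing $u^*$ by $\pi$ gives $\nabla\Psi$ and changes this vector by at most $C/\Lambda\le1/20$. This proves the bound at $0$, where $\nabla\Phi_2=0$. By Lemma 4, it also gives $\|\nabla\Phi_1\|\ge\eta/20$ when $a_T\le3/8$.

For small $c_2$, the clock component of $\nabla\Phi_2$ has size at most $C|y'|\sigma_0/R\le|\partial_{x'}\Phi|$. Hence $\|\nabla\Phi\|\ge\eta/20-\|\nabla\Phi\|$, which is (4). ∎

## C The Proof of Theorem 1

Set $M=m/(1200\delta)$ and $d=10^5NT$. Draw the $v_j$ uniformly from the unit sphere and draw $\theta_i\sim\mathcal N(0,\sigma_0^2/M)$, all independently.

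Evaluation $t$ lies in *zone* $\lfloor s^{(t)}/m+1/2\rfloor$. Let $n_i$ be the number of evaluations in zone $i$.

**Lemma 7.** *With probability at least $4/5$, one of the following holds.*

- *(I) Every iterate $\hat x^{(t)}$ has $a_T\le3/8$.*
- *(II) At least $L/8$ zones in $[-2,L+2]$ have $n_i\ge M$.*

*This holds even without the distance restriction in Definition 2.*

*Proof.* We run the algorithm against an auxiliary oracle with a counter $k$, initially zero. An evaluation *tests* link $k+1\le T$ if $|s^{(t)}-(k+1)|<2m$. If it does, and its sample has $b_{k+1}=1$, the counter increases by one. The oracle then answers using (2), after deleting all terms $\psi(a_j)S(s-j)$ and $H_j$ whose index exceeds the updated counter.

*Coupling.* Let $k_t$ be the counter before evaluation $t$. The event $\{k_t<j\}$, and the query on that event, are determined without $v_j$. For a fixed vector $u$, we have $\mathbb E\langle v_j,u\rangle^2=\|u\|^2/d$. Chebyshev's inequality gives
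$$\Pr\Big(k_t<j,\ \max\{|a_j^{(t)}|,|\langle v_j,u_j^{(t)}\rangle|\}\ge\tfrac1{16}\Big)\le\frac{2560}d.$$
Likewise, for each $t$, the probability that the final counter is below $T$ and $\hat x^{(t)}$ has $|a_T|\ge1/16$ is at most $256/d$. With probability at least $9/10$, none of these events occurs.

In that case every deleted term vanishes, together with its gradient, at the point where it is deleted. For the $\psi$ terms and for $H_j$ with $j\ge k_t+2$, this follows from the thresholds. If $H_{k_t+1}$ is deleted, then its Bernoulli coefficient is zero or its $\beta$ factor vanishes to first order. The real and auxiliary runs therefore coincide. If the counter ends below $T$, then (I) holds.

*Counting tests.* Call link $j$ *fast* if it is opened within its first $1/(100\delta)$ tests. Until link $j$ is opened, the auxiliary run depends on the bits $b_j$ only through its tests. Testing a new sample succeeds with conditional probability $\delta$, and repeating a failed sample fails again. Each link is thus fast with probability at most $1/100$. By Markov's inequality, at most $T/10$ links are fast with probability at least $9/10$.

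Suppose both good events hold and the counter reaches $T$. Split the links into groups $(i-1)m<j\le im$ for $1\le i\le L$. At least $4L/5$ groups have fewer than $m/2$ fast links.

Each such group receives at least $m/(200\delta)=6M$ tests, all in zones $i-3,\dots,i+2$. One of those zones has count at least $M$. A zone serves at most six groups, so at least $2L/15\ge L/8$ zones qualify. This is (II). ∎

**Lemma 8.** *Let $\mathcal L_t$ be the $p$-th power of the right side of (3) at $\hat x^{(t)}$. With $\Sigma$ as in Lemma 3,*
$$\mathbb E\sum_{t=1}^N\mathcal L_t\ge c(\kappa\sigma)^p\,\mathbb E\Sigma.$$

*Proof.* Condition on the seed, the directions and all Bernoulli bits. At evaluation $t$, record the value $\theta_i+\sigma_0g_i$ of the selected sample for each $i\in[1,L]$ with $|s^{(t)}/m-i|<1$. This record determines all answers, counts and iterates.

The choice of the next observation is a function of earlier observations. The likelihood of the record is therefore a product of Gaussian densities, one for each distinct observation. Given the record, the $\theta_i$ are independent Gaussians with variances at least
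$$\frac{\sigma_0^2}{M+n_{i-1}+n_i+n_{i+1}}.$$

Take an evaluation in zone $i\in[3,L-2]$. By Definition 2, the clock $\hat s$ of its iterate satisfies $|\hat s/m-i|\le3/2$. So some $i'$ with $|i'-i|\le2$ has $\phi(\hat s/m-i')\ge1/2$. It follows that $\ell\hat x'/4+h(\hat s)$ is conditionally Gaussian with variance at least $\sigma_0^2/(4(M+\bar n_i))$.

Whatever its mean, a Gaussian exceeds half its standard deviation in absolute value with probability at least $1/2$. Also $M\ge\kappa^2$ for small $\varepsilon$, so the truncation at $\sigma$ in (3) does not affect the bound. The conditional mean of $\mathcal L_t$ is thus at least $c(\kappa\sigma)^p(M+\bar n_i)^{-p/2}$. Summing over evaluations proves the claim. ∎

*Proof of Theorem 1.* Our choices give
$$LM\asymp\kappa^{3/2}\ell\Delta\sigma\eta^{-3},\qquad \kappa\sigma/\sqrt M\asymp\kappa^{1/4}\eta.\tag{5}$$
We may assume $N\le\sqrt\kappa LM$, since otherwise the theorem holds. Then $\log N=o(L)$, so the size conditions of Lemma 3 hold.

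Let $\mathcal B$ be the event $\max_i|\theta_i|>\sigma_0$. For small $\varepsilon$,
$$\Pr(\mathcal B)\le2Le^{-M/2}\le\min\{1/20,(\varepsilon/\sigma)^p\}.$$
Outside $\mathcal B$ the instance is admissible by Lemma 5. The assumed guarantee therefore gives
$$\mathbb E\Big[\mathbf 1_{\mathcal B^c}\sum_t\|\nabla\Phi(\hat x^{(t)})\|^p\Big]\le N\varepsilon^p.\tag{6}$$

On $\text{(I)}\cap\mathcal B^c$, every summand is at least $4\varepsilon^p$ by (4). Hence $\Pr(\text{I})\le1/4+1/20$, and Lemma 7 yields $\Pr(\text{II})\ge1/2$.

Since $\mathcal L_t\le\sigma^p$, inequalities (3) and (6) imply $\mathbb E\sum_t\mathcal L_t\le2N\varepsilon^p$. For $p<2$, Lemmas 3 and 8 now give
$$2N\varepsilon^p\ge c_pLM\big(\kappa\sigma/\sqrt M\big)^p.$$
For $p=2$, the same holds with an extra factor $1/\log\kappa$ on the right. Substituting (5) finishes the proof. ∎

## D Some Results on AREDA

Let $Z(w,e)=(X(w,e),Y(w,e))$ be the saddle point of
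$$f(z)+\langle e,z\rangle+\ell\|x-w\|^2.$$
This function is $\ell$-strongly convex in $x$ and $\mu$-strongly concave in $y$. We omit the argument $e$ when it is zero.

We use the norm $|z|=(\ell^2\|x\|^2+\ell\mu\|y\|^2)^{1/2}$, which satisfies
$$\ell\|x\|\le|z|\le\ell\|z\|\le\sqrt\kappa|z|.$$
Define the Moreau envelope, its gradient norm, and the *defect* of a point by
$$\varphi(w)=\min_x\{\Phi(x)+\ell\|x-w\|^2\},\qquad G(w)=2\ell\|w-X(w)\|,$$
$$D(z,w)=\sqrt\kappa\,\inf_e\{\|e\|+\ell\|z-Z(w,e)\|\}.$$
The *cost* of a collection of evaluations is the sum of their values $\mathbb E\|\nabla\Phi(x^{(t)})\|^p$.

**Lemma 9.** *We have*
$$|Z(w,e)-Z(w',e')|\le2\ell\|w-w'\|+\sqrt\kappa\|e-e'\|,\tag{7}$$
$$|z-Z(w)|\le D(z,w),\qquad\|\nabla\Phi(x)\|\le G(w)+4\sqrt\kappa D(z,w).\tag{8}$$

*Proof.* Let $Z,Z'$ be the two saddle points in (7). Adding their optimality conditions and using strong monotonicity gives
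$$\ell^{-1}|Z-Z'|^2\le2\ell\|w-w'\|\|X-X'\|+\|e-e'\|\|Z-Z'\|.$$
This implies (7). The triangle inequality then gives the first part of (8).

For the second part, let $(X,Y)=Z(w,e)$. Strong concavity gives $\|Y-y^*(X)\|\le\|e\|/\mu$. Optimality in $x$ gives $\nabla_xf(X,Y)=2\ell(w-X)-e_x$. By (7) and Lemma 1,
$$\|\nabla\Phi(X)\|\le G(w)+(2\sqrt\kappa+1+\kappa)\|e\|\le G(w)+4\kappa\|e\|.$$
Moving from $X$ to $x$ adds at most $2\kappa\ell\|x-X\|$. Take the infimum over $e$. ∎

**Lemma 10.** *Fix the inputs of Algorithm 1 and let $e=g-\nabla f(z)$. Its output $z^+$ and its inner points satisfy*
$$\|D(z^+,w)\|_{L^2}\le2\sqrt\kappa\|e\|+\tfrac1{30}|z-Z(w)|,\tag{9}$$
$$\|\nabla\Phi(\tilde x_t)\|_{L^2}\le\|\nabla\Phi(x)\|+6\kappa^{3/2}\big(\sqrt\kappa\|e\|+|z-Z(w)|\big).\tag{10}$$

*Proof.* The update uses an unbiased estimate of the saddle operator associated with $Z(w,e)$. This operator is $\mu$-strongly monotone and $3\ell$-Lipschitz. The estimate has variance at most $\ell^2\|\tilde z_t-z\|^2$.

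Let $E_t=\mathbb E\|\tilde z_t-Z(w,e)\|^2$. Nonexpansiveness of the projection gives
$$E_{t+1}\le(1-2\gamma\mu+11\gamma^2\ell^2)E_t+2\gamma^2\ell^2E_0\le(1-\gamma\mu)E_t+2\gamma^2\ell^2E_0.$$
Therefore $E_t\le[(1-\gamma\mu)^t+2\gamma\ell^2/\mu]E_0$. In particular, $E_t\le2E_0$ and $E_n\le E_0/(30\kappa)^2$.

By (7), we have $\ell\sqrt{E_0}\le\sqrt\kappa(|z-Z(w)|+\sqrt\kappa\|e\|)$. Using this same $e$ in the definition of $D$ proves (9). Lemma 1 and $\|\tilde z_t-z\|_{L^2}\le3\sqrt{E_0}$ prove (10). ∎

For Algorithm 2, write $G_k=G(w_k)$, $D_k=D(z_k,w_k)$ and $W_k=G_k+D_k$. For a random sequence $X_k$, put
$$[X]=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|X_k\|^2\Big)^{1/2}.$$
A quantity computed when an anchor is renewed is regarded as constant until the next renewal of that anchor. All these norms are finite, because the schedule is finite and Assumptions 2 and 5 hold.

**Lemma 11.** *Suppose the input of a stage satisfies $\mathbb E\varphi(w_0)-\Phi^*\le C\Delta$ and $\mathbb EW_0^2\le C\ell\Delta$. Then $[W]\le C'\varepsilon$, and its output satisfies $\mathbb E\varphi(w)-\Phi^*\le C'\Delta$. Here $C'$ depends only on $C$.*

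*Proof.* Put $U=[W]+\varepsilon$.

*Step 1: movement.* By (7), (8) and $w_{k+1}=x_k$,
$$|z_k-Z(w_{k+1})|\le G_k+3D_k\le3W_k.\tag{11}$$
Thus $|z_{k+1}-z_k|\le3W_k+W_{k+1}$, and
$$\frac1K\sum_{k=0}^{K-2}\mathbb E|z_{k+1}-z_k|^2\le16U^2.\tag{12}$$

*Step 2: anchors.* Divide time into blocks of length $Q_i$. Let $\tau$ be the index drawn for the current anchor of level $i$, and put $\omega_i=[W_\tau]$. Since $\tau$ is uniform in the preceding block,
$$\omega_i^2\le[W]^2+\frac{Q_i}K\mathbb EW_0^2.\tag{13}$$
As $\mathbb EW_0^2\le K[W]^2$, this implies $\omega_i\le2Q_iU$.

Let $D^{i,j}$ be the defect, with center $w_\tau$, after pass $j$ at level $i$. Set $D^{i,j}=D_\tau$ for $j\ge J$. Let $V_i$ be the maximum of $\ell\|\bar x^i-x_t\|$ over $t$ in the current and preceding blocks. We claim that
$$[D^{i,j}]\le\lambda_j(\omega_i+U)\quad(j\ge i),\qquad[V_i]\le13Q_iU.\tag{14}$$

We use induction on $i$, and downward induction on $j$ within each level. The first bound is immediate for $j\ge J$.

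Consider a pass $j<J$. The index $\tau$ lies in the current or preceding block of every coarser level. For $1\le h<i$, this gives
$$\ell\|z^h-z^{h-1}\|\le V_h+V_{h-1}.$$
For $h=i\ge1$, the corresponding bound is $V_{i-1}+D_\tau+D^{i,j+1}$. In both cases its $[\cdot]$ norm is at most $39Q_hU$. For $h=0$, we use $\sigma\le Q_0U$.

By Assumptions 2 and 5, the error $e$ of the gradient estimate in this pass satisfies
$$\sqrt\kappa[e]\le\lambda_j\sum_{h\ge0}\frac{39U}{\sqrt{10^7}(h+1)^2}\le\frac{\lambda_jU}{30}.$$
Together with (8), (9) and $\lambda_{j+1}\le3\lambda_j$, this gives the first part of (14).

By (12) and Cauchy–Schwarz, the $|\cdot|$-length of the trajectory over two blocks has $[\cdot]$ norm at most $8Q_iU$. Also $\ell\|\bar x^i-x_\tau\|\le D_\tau+D^{i,i}$. Therefore
$$[V_i]\le8Q_iU+2\omega_i+U\le13Q_iU,$$
which completes the induction.

*Step 3: the main estimator.* The dual part of $\bar z^i$ is fewer than $q_i$ steps old. Hence (12) and (14) give
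$$[\ell(\bar z^i-z_k)]\le13Q_iU+4\sqrt\kappa q_iU\le17Q_iU.$$
Whenever $\bar z^{i-1}$ changes, $g^i$ is recomputed. The quantities estimated by the $g^i$ thus telescope to $\nabla f(z_k)$. The total error $e_k$ satisfies
$$\sqrt\kappa[e_k]\le\sum_{i\ge0}\frac{51U}{\sqrt{10^7}(i+1)^2}\le\frac U{30}.$$
From (9) and (11),
$$[D]\le\|W_0\|_{L^2}/\sqrt K+U/15+[W]/10.\tag{15}$$

*Step 4: descent.* Using $X(w_k)$ as a candidate in the definition of $\varphi(w_{k+1})$ gives
$$\varphi(w_{k+1})\le\varphi(w_k)-\frac{G_k^2}{4\ell}+\frac{D_k^2}\ell.\tag{16}$$
Summation yields $[G]\le2\sqrt C\varepsilon+2[D]$. Combining this with (15), we get
$$[W]\le5\sqrt C\varepsilon+\varepsilon/5+[W]/2.$$
This proves the first assertion. By (16), the expected envelope at any step exceeds its initial value by at most $K[D]^2/\ell$. Since $K\le2\ell\Delta/\varepsilon^2$ for small $\varepsilon$, the second assertion follows. ∎

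**Lemma 12.** *Under the hypotheses of Lemma 11, let*
$$\widetilde W^2=\varepsilon^2+\frac{\sigma\varepsilon}{\ell\Delta}\mathbb EW_0^2.$$
*A stage makes at most $C\kappa^{3/2}\ell\Delta\sigma\varepsilon^{-3}$ evaluations. Their cost is at most $C_pN_p\widetilde W^p$ for $p<2$, and at most $CN_2\widetilde W^2\log^8\kappa$ for $p=2$.*

*Proof.* Lemma 11 and (13) give $\omega_i+U\le C\widetilde W$. Since $\sqrt\kappa\lambda_i\ge1$, inequalities (8) and (14) imply
$$[\nabla\Phi(\bar x^i)]\le C\sqrt\kappa\lambda_i\widetilde W.\tag{17}$$
This also holds for $\bar x^{I+1}=x_k$, because $\lambda_{I+1}=1$ for small $\varepsilon$. The point entering pass $j$ obeys the same bound with $\lambda_j$ in place of $\lambda_i$.

The schedule is deterministic, and every block of a given level uses its anchor equally often. By Jensen's inequality, we may therefore multiply average numbers of evaluations per step by the $p$-th powers of these bounds. Put
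$$r_i=b_i/q_i\le C\kappa^{3/2}(i+1)^42^{-i}\sigma/\varepsilon.$$
There are three kinds of evaluations.

*At anchors.* Step 2 of Algorithm 2 uses anchor $h$ at a rate of at most $Cr_h$ per step. Renewals of finer anchors add at most
$$\sum_{h<i<J}\frac{Cb_h}{Q_i}\sum_{j=i}^{J-1}\lambda_j^{-2}\le\sum_{i\ge0}\frac{Cb_h}{q_0(i+1)^2}\le Cr_h.$$

*At points being refined.* Pass $j$ at level $i$ has rate at most
$$Cb_i/(Q_i\lambda_j^2)\le Cr_i(\lambda_i/\lambda_j)^2,$$
because $\lambda_i^{-2}\le m$. Its cost per step is at most
$$Cr_i(\sqrt\kappa\lambda_i\widetilde W)^p(\lambda_i/\lambda_j)^{2-p}.$$
For $i\le j<J$, we have $\lambda_i/\lambda_j\le2^{-(j-i)/2}$. The rates thus sum over $j$ to at most $Cr_i$. The last factor in the cost sums to at most $C_p$ when $p<2$, and to at most $J\le C\log\kappa$ when $p=2$.

*Inside ProxSolver.* There are at most $K(1+J^2)$ calls, each of a length depending only on $\kappa$. By (10) and the estimates in Lemma 11, their cost is at most $C(\kappa)K\widetilde W^p$. Their number and cost are lower order than the claimed bounds as $\varepsilon\to0$.

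The number of evaluations is therefore at most $CK\sum_ir_i$, as claimed. For the cost, it remains to bound
$$\sum_{i\ge0}(i+1)^42^{-i}\min\{\kappa^{1/2},\kappa^{1/4}2^{i/2}(i+1)\}^p.$$
For $p<2$, this is at most $C_p\kappa^{p/4}$. For $p=2$, splitting at $i=\log_2\sqrt\kappa$ gives $C\sqrt\kappa\log^7\kappa$. Multiplying by $CK\kappa^{3/2}(\sigma/\varepsilon)\widetilde W^p$, and by the factor from the sum over $j$, completes the proof. ∎

## E The Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We analyze $\mathrm{AREDA}(\varepsilon,N)$ and rescale at the end. In this proof, $\mathcal O(\cdot)$ may depend on all parameters except $\varepsilon$ and the dimensions.

By (8) and (9), $\mathrm{Polish}(\delta,n)$ started from $z$ ends with a defect of $L^2$ norm at most
$$3\delta+30^{-n}\big\||z-Z(w)|\big\|_{L^2}.\tag{18}$$

*Initialization.* We have $\varphi(0)-\Phi^*\le\Delta$, $G(0)\le2\sqrt{\ell\Delta}$ and $|z-Z(0)|\le\sqrt{\ell\Delta}+\ell D_{\mathcal Y}$. By (18), step 1 of Algorithm 3 ends with $\|G+D\|_{L^2}\le6\sqrt{\ell\Delta}$. Its number of evaluations and its cost are $\mathcal O(1)$.

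*The three stages.* Lemma 11 applies to each stage in turn, with numerical constants. A stage of accuracy $\varepsilon'$ returns a pair with $\|G+D\|_{L^2}=[W]\le C\varepsilon'$. The three values of $\widetilde W$ are therefore $\mathcal O(\varepsilon^{1/5})$, $\mathcal O(\varepsilon^{4/5})$, and at most $2\varepsilon$.

By Lemma 12, the first two stages cost $\mathcal O(\varepsilon^{(p-6)/5})$ and $\mathcal O(\varepsilon^{4(p-3)/5})$. Both are $o(\varepsilon^{p-3})$ because $p\le2$. The third costs at most $C_pN_p\varepsilon^p$, with an extra factor $\log^8\kappa$ when $p=2$.

*The final point.* By (18), step 3 ends with $\|D\|_{L^2}\le C\varepsilon/\sqrt\kappa$. Then (8) gives
$$\|\nabla\Phi(x)\|_{L^2}\le C\varepsilon.\tag{19}$$
This step makes $\mathcal O(\varepsilon^{-2})$ evaluations. By (8) and (10), their cost is $\mathcal O(\varepsilon^{p-2})$.

In total, steps 1–3 make at most $C\kappa^{3/2}\ell\Delta\sigma\varepsilon^{-3}$ evaluations, which fits in the budget. By (19), each remaining evaluation costs at most $C\varepsilon^p$. Hence, for $p<2$,
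$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla\Phi(x^{(t)})\|^p\le\Big(C+\frac{C_pN_p}N\Big)\varepsilon^p.$$
For $p=2$, the same holds with $N_2\log^8\kappa$ in place of $N_p$. Replacing $\varepsilon$ by $c_p\varepsilon$ proves the theorem. ∎

*Proof of Corollary 1.* For the upper bound, run AREDA with accuracy $c\varepsilon$ and return the point reached after step 3. The evaluation count above and (19) give the claim.

For the lower bound, apply Lemma 7 with every $\hat x^{(t)}$ equal to the output. The argument following (6) again gives $\Pr(\text{II})\ge1/2$. Thus $N\ge LM/8$, which has the required order by (5). ∎
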